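# Newton's method for set-valued maps and o-minimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least-norm Newton method for an inclusion $0\in F(x)$, where $F$ has closed graph and is Lipschitzian and metrically regular near a solution. Solutions need not be isolated. We prove that the method converges locally, with full steps, if $F$ is definable in an arbitrary o-minimal structure. Conversely, if it converges locally for all such maps in a structure on the real field, then the closed sets of that structure generate an o-minimal one. In the o-minimal case the residual never grows by more than a constant factor, and after $k$ iterations it is $o(1/(\sqrt k\log k))$. The exponents of $k$ and $\log k$ are optimal. Modified iterations dispense with the Lipschitz condition and with regularity.

*Key words:* Newton's method, Set-valued maps, Metric regularity, O-minimal structures

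*MSC:* 49J53, 65K15, 03C64

## 1. Introduction

Newton's method for an underdetermined system $f(x)=0$ moves to the nearest solution of the linearized system [1]. Dias and Smirnov [6] extended it to inclusions

$$0\in F(x), \tag{1}$$

where $F:R^n\rightrightarrows R^m$. With the contingent derivative $DF$ as linearization, their iteration is

$$v^k\in\pi(0,F(x^k)),\qquad \bar x^k\in\pi\big(0,DF(x^k,v^k)^{-1}(-v^k)\big),\qquad x^{k+1}=x^k+t^k\bar x^k. \tag{2}$$

Here $\pi$ is the Euclidean projection, and $t^k=1$ gives the full step.

For Lipschitzian maps they showed that metric regularity is equivalent to the solvability, with uniform bounds, of the Newton subproblems for all small perturbations of $F$. To reach a solution under this hypothesis alone, they continue the damped iteration transfinitely. Their theorem on ordinary sequences needs a uniform linearization estimate, which can fail even for two linear inequalities.

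In this paper we determine the structures on the real field in which regularity suffices for local convergence of (2) with full steps. They are exactly those whose closed sets generate an o-minimal structure. This covers semialgebraic data, and also exponential cones, entropies and irrational powers. In all these structures we obtain the same bound for the residual of the last iterate, and the bound is essentially optimal. The results are local, and the constants are not effective.

The classical nonsmooth theory [17, 10, 9] gives superlinear convergence to an isolated solution. It applies to Lipschitzian definable equations because they are semismooth [2]. For non-isolated solutions, the closest work is that of Charisopoulos and Davis [4], who assume semismoothness uniformly along the solution set; see also [16]. Definable maps need not have this property. Indeed, the sequence (2) can have infinite length (Example 2), so the usual argument based on the Kurdyka–Łojasiewicz inequality [11] is not available either.

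The idea of following the projections of the iterates onto successive strata comes from the work of Lai and Song [13] on subgradient sequences; see also [5]. Those papers use Lipschitz stratifications, which exist in polynomially bounded structures but not in general [15]. We replace them by a statement of a different kind. A certain differential identity, satisfied by one Newton step, remains true for the composition of arbitrarily many steps.

Section 2 collects definitions and introduces a way of estimating definable 1-forms. The main results are stated in Sec. 3. The theorem on compositions is proved in Sec. 4 and applied to Newton's method in Sec. 5. The last section treats maps that are not Lipschitzian or not regular.

## 2. Set-valued derivatives and definable forms

We write $|\cdot|$ for the Euclidean norm, $B_n$ for the closed unit ball, and $d(x,C)$ for the distance, with $d(x,\emptyset)=\infty$. The contingent cone is denoted by $T(z,C)$, and $\mathrm{gph}\,DF(x,v)=T((x,v),\mathrm{gph}F)$.

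A map $F$ is *Lipschitzian near* $\hat x$ if $F(x)\subset F(x')+L|x-x'|B_m$ for $x,x'$ near $\hat x$. It is *metrically regular around* $(\hat x,0)\in\mathrm{gph}F$ if

$$d(x,F^{-1}(v))\le\mu\,d(v,F(x))$$

for $(x,v)$ near $(\hat x,0)$.

A *structure* is a family of subsets of the spaces $R^n$, called definable, that contains the semialgebraic sets and is closed under Boolean operations, products and projections. It is *o-minimal* if the definable subsets of $R$ are finite unions of points and intervals.

We use the basic properties of o-minimal structures [7, 8]: definable choice, the monotonicity theorem and $C^p$ cell decomposition (all uniformly in parameters), and Whitney stratification. We also need two further results.

- Every o-minimal structure is contained in an o-minimal structure in which $\exp$ is definable [19].
- If every definable open subset of $R$ has finitely many components, then the structure generated by the definable open sets is o-minimal [14].

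Except in Theorem 3.1 and Example 1, we work in a fixed o-minimal structure that defines $\exp$. The notation $A\lesssim A'$ means $A\le CA'$, where $C$ may depend on the definable sets under consideration but not on their elements.

A *form* on a definable set $Z$ is a finite sum $\alpha=\sum f_i\,\mathrm dg_i$ with definable $f_i,g_i$. A *curve* is a definable map from an interval to $Z$, not necessarily continuous. A form can be evaluated along a curve at all but finitely many points. For a definable function $W\ge0$ we write

$$\alpha\prec W$$

if the integrals $\int|\alpha|/W$ are uniformly bounded over each definable family of curves in $Z$. Here $0/0=0$.

If $\alpha\prec W$ and $\beta\prec W'$, then $\alpha+\beta\prec W+W'$, and $\lambda\alpha\prec|\lambda|W$ for definable $\lambda$. The relation is preserved by finite unions and by pullbacks. By definable choice, it holds on $Z$ whenever its pullback under a definable surjection onto $Z$ holds.

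The monotonicity theorem gives $\mathrm dz\prec1$ for every bounded definable $z$. Taking $z=f/g$ and $z=(r/\delta)^\epsilon$, with $\epsilon>0$ fixed, we obtain

$$\mathrm df-f\,\mathrm d\log g\prec g\quad\text{if } |f|\lesssim g,\ g>0, \tag{3}$$

$$\mathrm d\log r-\mathrm d\log\delta\prec(\delta/r)^\epsilon\quad\text{if } 0<r\lesssim\delta. \tag{4}$$

The main object of the paper is the antisymmetric form

$$Q(x,y)=\langle x-y,\mathrm dx+\mathrm dy\rangle .$$

If $r>0$ and $|q-p|,|q'-p|\lesssim r$, then (3), applied to $q+q'-2p$, gives

$$Q(q,q')-2\langle q-q',\mathrm dp\rangle-\big(|q-p|^2-|q'-p|^2\big)\,\mathrm d\log r\prec r|q-q'|. \tag{5}$$

Consequently, for points with mutual distances $\lesssim r$,

$$Q(x,y)+Q(y,z)+Q(z,x)\prec r^2. \tag{6}$$

**Lemma 2.1.** *Let $Z$ be a definable set of triples $(s,\xi,W)$, $\xi\in R^N$, on which $\langle\xi,\mathrm dg(s)\rangle\prec W$ for a definable map $g$. Replace each fibre $Z_s$ by the convex cone it generates. The resulting set is definable and satisfies the same relation.*

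*Proof.* By Carathéodory's theorem, it is the image of the definable set of nonnegative combinations of $N+1$ elements of one fibre. □

## 3. Newton's method and o-minimality

Call a pair $(F,\hat x)$ *regular* if $F$ has closed graph, $0\in F(\hat x)$, $F$ is Lipschitzian near $\hat x$, and $F$ is metrically regular around $(\hat x,0)$. If $v^k=0$ in (2), the sequence is constant from then on.

**Theorem 3.1.** *For a structure on the real field the following conditions are equivalent:*

1. *Every definable open subset of $R$ has finitely many components.*
2. *The closed definable sets generate an o-minimal structure.*
3. *For every regular pair $(F,\hat x)$ with $F$ definable, method (2) with $t^k=1$ is well defined and converges to a solution of (1) whenever $x^0$ is sufficiently close to $\hat x$.*

The implication $1\Rightarrow2$ is the result of [14] quoted above. The implication $2\Rightarrow3$ is contained in the next theorem, which is proved in Sec. 5.

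**Theorem 3.2.** *Let $(F,\hat x)$ be a regular pair, let $F$ be definable in an o-minimal structure, and let $0<\tau\le1$. There exist $\eta,M>0$, a function $\psi$ with $\psi(0)=\psi(0+)=0$, and numbers $\epsilon_k\to0$ with the following property.*

*For all $x^0\in\hat x+\eta B_n$, all $t^k\in[\tau,2-\tau]$, and all choices of the projections, method (2) is well defined and converges to a point $x^\infty\in F^{-1}(0)$. The residuals $\rho_k=d(0,F(x^k))$ satisfy*

$$\rho_j\le M\rho_k\quad(j\ge k),\qquad |x^k-x^\infty|\le\psi(\rho_k),\qquad \rho_k\le\frac{\epsilon_k}{\sqrt k\,\log k}\quad(k\ge2). \tag{7}$$

The following example proves $3\Rightarrow1$.

**Example 1**

For a Lipschitzian function $a:R\to[0,\infty[$ put

$$f_a(x_1,x_2)=x_1+\max\{-a(x_2),\min\{2x_1,a(x_2)\}\}. \tag{8}$$

This function is Lipschitzian, and it increases in $x_1$ with slope at least one. Hence it is metrically regular. Its zero set is the line $x_1=0$. If $a$ is a positive constant near $s$, then the full Newton step interchanges the points $(a(s),s)$ and $(-a(s),s)$.

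Suppose that a definable open set $U\subset R$ has infinitely many components. After a semialgebraic change of variable, $U$ is bounded. On a component $I$ of length $|I|$ put

$$a(s)=\min\{d(s,R\setminus U),|I|/4\},$$

and put $a=0$ outside $U$. Then $a$ is definable and Lipschitzian. The midpoints of the components give cycles of period two that accumulate at a zero of $f_a$. Thus condition 3 fails.

Cycles also accumulate at the origin if $a$ is a $C^\infty$ function that vanishes at $0$ and takes positive constant values on a sequence of intervals tending to $0$. So definability in Theorem 3.2 cannot be replaced by semismoothness, or even by piecewise $C^\infty$ smoothness.

## 4. Chains of steps

A definable set $E$ of tuples $(\theta,x,y,a,W)$, where $\theta,a\in R^2$, $x,y\in R^n$ and $W\ge0$, is called *balanced* if

$$|x-y|^2\lesssim W,\qquad Q(x,y)-\langle a,\mathrm d\theta\rangle\prec W. \tag{9}$$

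A *chain* is a finite sequence of elements $(\theta,x_{i-1},x_i,a_i,W_i)\in E$, $i=1,\dots,N$, with a common $\theta$. Its *total* is $(\theta,x_0,x_N,\sum a_i,\sum W_i)$. Its diameter is that of $\{x_0,\dots,x_N\}$. We allow $N=0$.

A class of chains is *good* if their totals lie in one balanced set and $\mathrm{diam}^2\lesssim\sum W_i$ on the class.

**Theorem 4.1.** *If $E$ is balanced, then the class of all its chains is good.*

The length of a chain is unbounded, so the set of totals need not itself be definable. We begin with some preparation.

A *family* is a definable set $Y\subset R^2\times R^n$, with fibres $Y_\theta$. A *$k$-sheet* is a family $P$ whose fibres are graphs of $C^1$ maps $\varphi_\theta$ with uniformly bounded derivatives. These maps are defined on open, possibly empty, subsets of a fixed coordinate $k$-plane.

Every family with fibres of dimension at most $k$ is covered by finitely many $k$-sheets and a family with fibres of smaller dimension. To see this, split the smooth $k$-dimensional part of the fibres according to the coordinate plane onto which the tangent space projects with the largest determinant. Then apply cell decomposition, taking $\theta$ and these $k$ coordinates first.

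A definable set of tuples $(\theta,p,r,u,m,a,W)$, with $p,u\in R^n$, $r>0$ and $m\in R$, is a set of *atoms* if

$$2\langle u,\mathrm dp\rangle+m\,\mathrm d\log r-\langle a,\mathrm d\theta\rangle\prec W. \tag{10}$$

We call $p$ the base point and $r$ the scale of the atom. The next lemma uses the familiar device of bounding a derivative by monotonicity (cf. [12]).

**Lemma 4.2.** *Given a $k$-sheet $P$ and a set of atoms, there exist $C_0>0$ and a family $X$ with fibres of dimension less than $k$ having the following property. Let $p\in P_\theta$ and $0<C_0\delta\le d(p,X_\theta)$, and let $T_p$ be the tangent space to $P_\theta$ at $p$.*

1. *If $q,q'\in P_\theta\cap(p+rB_n)$ and $r\le\delta$, then $\delta\,d(q-q',T_p)\lesssim r|q-q'|$.*
2. *Every atom with parameter $\theta$, base point $p$ and scale $r\le\delta$ satisfies*
$$\delta|u|\lesssim W+|m|(\delta/r)^{1/2}+\delta\,d(u,T_p).$$

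*Proof.* The case $k=0$ is trivial. Let $k\ge1$, and write $p=(\zeta,\varphi_\theta(\zeta))$.

Fix $j\le k$. Call $(\theta,\zeta,\delta)$ *$K$-bad* if some atom with parameter $\theta$, base point $p$ and scale $r\le\delta$ satisfies

$$\delta\,|\langle u,\partial p/\partial\zeta_j\rangle|>K\big(W+|m|(\delta/r)^{1/2}\big).$$

This property persists when $\delta$ increases. By (4), we may replace $\mathrm d\log r$ in (10) by $\mathrm d\log\delta$ if we replace $W$ by $W+|m|(\delta/r)^{1/2}$.

Suppose that, for some $\theta$ and $\delta$, all points of a segment of length $\delta$ parallel to the $j$th axis are $K$-bad. Definable choice gives a curve of atoms over this segment. Along it $\theta$ and $\delta$ are constant, so the integral associated with the modified relation (10) is at least $2K$. These curves form one definable family, in which $K$ is one of the parameters. Hence for a sufficiently large $K$ no such segment exists. Fix this $K$, and let $\varrho_j(\theta,\zeta)\in[0,\infty]$ be the infimum of the bad values of $\delta$.

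Remove sets of dimension less than $k$, definably in $\theta$, from the domains of the maps $\varphi_\theta$. We can do this so that on the remaining open sets $V_\theta$ the maps $\varphi_\theta$ are $C^3$, and the following functions are monotone on every segment parallel to an axis: the $\varrho_j$, and the first and second partial derivatives of the components of $\varphi_\theta$.

Let $X_\theta$ be the closure of $P_\theta$ minus the graph over $V_\theta$. It has dimension less than $k$. A segment from $\zeta\in V_\theta$ to a nearest point outside $V_\theta$ lifts to a curve of comparable length that ends in $X_\theta$. Therefore, for large $C_0$, the ball of radius $3\delta$ about $\zeta$ lies in $V_\theta$.

The first derivatives of $\varphi_\theta$ are bounded. Their derivatives along the axes are monotone and of constant sign. Hence the second derivatives are $\lesssim1/\delta$ on the ball of radius $\delta$ about $\zeta$. This proves the first assertion.

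If $(\theta,\zeta,\delta)$ were bad, monotonicity would give $\varrho_j\le\delta$ on a segment of length $2\delta$ issuing from $\zeta$. All its points would be bad for $2\delta$, which is impossible. The vectors $\partial p/\partial\zeta_j$ form a basis of $T_p$ whose Gram matrix is at least the identity. The second assertion follows. □

*Proof of Theorem 4.1.* The chains of length at most one form a good class. By (6), concatenations of two chains taken from good classes also form a good class.

Let $Y$ be a family with closed fibres. Call it *admissible* if, for some $\epsilon\in\,]0,1]$, the chains satisfying

$$\mathrm{diam}\le\epsilon\,d(x_0,Y_\theta) \tag{11}$$

form a good class. The family $R^2\times R^n$ is admissible by Lemma 2.1, because (11) then forces all $x_i$ to coincide. We must show that the empty family is admissible.

The *rank* of a nonempty family $Y$ is the pair $(k,\nu)$. Here $k$ is the largest dimension of a fibre, and $\nu$ is the least number of $k$-sheets needed in a covering

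$$Y\subset P_1\cup\dots\cup P_\nu\cup Y^0,$$

where the fibres of $Y^0$ have dimension less than $k$. Ranks are well ordered lexicographically, and we give the empty family the lowest rank. It suffices to construct, from a nonempty admissible $Y$, an admissible $Y'$ of smaller rank.

*Step 1. Projection onto $Y$.* For $Y_\theta\ne\emptyset$ choose $p(\theta,x)\in\pi(x,Y_\theta)$ definably, and put $\ell=|x-p|$.

Decompose $Y$ into $C^1$ cells, taking $\theta$ first. On the tangent space to the cell through $(\theta,p)$, the linear function $\langle x-p,\mathrm dp\rangle$ vanishes when $\mathrm d\theta=0$, because $p$ is a nearest point. It therefore factors through $\mathrm d\theta$. Thus there is a definable map $c(\theta,x)$ such that, along curves,

$$Q(x,p)=\tfrac12\mathrm d\ell^2+\langle c,\mathrm d\theta\rangle. \tag{12}$$

Take a chain violating (11). Cut it at the first point where (11) fails for the part traversed so far, and repeat from that point. We obtain $J\ge1$ pieces with endpoints $z_0=x_0,z_1,\dots,z_J$, followed by a remainder satisfying (11).

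Each piece is a chain satisfying (11) followed by one element of $E$. So the pieces form a good class. From now on $(\theta,z_{i-1},z_i,a_i,W_i)$ denotes the total of the $i$th piece, and $W$ denotes the total weight of the whole chain.

Let $p_i,\ell_i,c_i$ correspond to $z_i$, and put

$$u_i=p_{i-1}-p_i,\qquad \Delta_i=\ell_{i-1}^2-\ell_i^2,\qquad s_i=\max\{\ell_{i-1},\ell_i,|u_i|\},\qquad \tilde a_i=a_i-c_{i-1}+c_i.$$

The diameter of the $i$th piece exceeds $\epsilon\ell_{i-1}$. Hence $s_i^2\lesssim W_i$. Also $s_i>0$, since $z_i\ne z_{i-1}$ when $\ell_{i-1}=0$.

Fix a balanced set containing the totals of all pieces. Call *links* those of its elements that satisfy $0<s_i^2\lesssim W_i$, with the constant just obtained. The links form a definable set. On it, (6), (9) and (12) give

$$Q(p_{i-1},p_i)+\tfrac12\mathrm d\Delta_i-\langle\tilde a_i,\mathrm d\theta\rangle\prec W_i. \tag{13}$$

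*Step 2. Two kinds of atoms.* By (3) and (5), each link gives the atom

$$(\theta,\ p_{i-1},\ s_i,\ u_i,\ \Delta_i-|u_i|^2,\ \tilde a_i,\ W_i).$$

Say that a link *crosses* a level $t>0$ if $t$ lies strictly between $\ell_{i-1}$ and $\ell_i$. In that case put

$$\lambda_i=1/|\Delta_i|,\qquad \omega_i(t)=\lambda_iW_i+s_i/t.$$

Integration over the levels crossed gives

$$\int\lambda_i\,2t\,\mathrm dt=1,\qquad \int\omega_i(t)\,2t\,\mathrm dt\lesssim W_i. \tag{14}$$

Moreover, (3) and (4) give

$$\tfrac12\lambda_i\,\mathrm d\Delta_i-\mathrm{sign}(\Delta_i)\,\mathrm d\log t\prec\omega_i(t).$$

Now take two links $i,j$ with the same $\theta$, the first crossing $t$ upwards and the second downwards. Add their relations (13) with the coefficients $\lambda_i,\lambda_j$. The terms in $\mathrm d\log t$ cancel. Put

$$p=p_{i-1},\qquad r=t+\mathrm{diam}\{p_{i-1},p_i,p_{j-1},p_j\},\qquad g=\lambda_i|u_i|+\lambda_j|u_j|.$$

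By (5) we obtain a *pair atom* with base point $p$, scale $r$, weight $\omega_i+\omega_j+gr$, and

$$u=\sum_{l=i,j}\lambda_lu_l,\qquad m=\sum_{l=i,j}\lambda_l\big(|p_{l-1}-p|^2-|p_l-p|^2\big),\qquad a=\sum_{l=i,j}\lambda_l\tilde a_l.$$

Note that $|m|\le2gr$.

The atoms of both kinds form a definable set. Apply Lemma 4.2 to this set and the sheet $P_\nu$. Let $Y'$ be the fibrewise closure of

$$P_1\cup\dots\cup P_{\nu-1}\cup Y^0\cup X.$$

Its rank is smaller than that of $Y$. It remains to show that $Y'$ is admissible.

*Step 3. The cost of an atom.* Consider a chain that violates (11) and satisfies $\mathrm{diam}\le\epsilon' d(x_0,Y'_\theta)$. Put $\delta=12\,\mathrm{diam}/\epsilon$. Then all $\ell_i$ and all $|p_i-p_j|$ are at most $\delta/2$. If $\epsilon'$ is small enough, then $d(p_i,Y'_\theta)\ge C_0\delta$. Hence all $p_i$ belong to $(P_\nu)_\theta$, and Lemma 4.2 applies at each of them.

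To an atom with $r\le\delta$ and $|p-p_0|\le\delta$ assign the *moment*

$$\xi=(u,\ m+2\langle u,p-p_0\rangle,\ a).$$

Its *cost* is its weight plus $|m|(\delta/r)^{1/2}+\delta|u|$. For $\xi=(u,m',a)$ put

$$\beta(\xi)=2\langle u,\mathrm dp_0\rangle+m'\,\mathrm d\log\delta-\langle a,\mathrm d\theta\rangle .$$

By (3), (4) and (10), we have $\beta(\xi)\prec\text{cost}$ on the definable set of all triples (atom, $p_0$, $\delta$) of this kind. By Lemma 2.1, this remains true for nonnegative combinations of the vectors $(\xi,\text{cost})$ with fixed $(\theta,p_0,\delta)$.

The moment of the $i$th link is

$$\xi_i=\big(u_i,\ \Delta_i+|p_{i-1}-p_0|^2-|p_i-p_0|^2,\ \tilde a_i\big).$$

That of a pair atom is $\lambda_i\xi_i+\lambda_j\xi_j$. The sum of the $\xi_i$ telescopes:

$$\xi:=\sum_{i=1}^J\xi_i=\Big(p_0-p_J,\ \ \ell_0^2-\ell_J^2-|p_J-p_0|^2,\ \ \sum a_i-c_0+c_J\Big). \tag{15}$$

For a link, Lemma 4.2 gives

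$$\delta|u_i|\lesssim W_i+|\Delta_i|(\delta/s_i)^{1/2}+|u_i|(s_i\delta)^{1/2}.$$

If $s_i/\delta$ is small, the last term is absorbed by the left-hand side. Otherwise it is $\lesssim s_i^2\lesssim W_i$. Thus

$$\delta|u_i|\le\text{cost}_i\lesssim W_i+|\Delta_i|(\delta/s_i)^{1/2}. \tag{16}$$

The last term in (16) need not have a sum $\lesssim W$. This is the reason for introducing pair atoms.

For a pair atom at level $t$, (16) gives $g\delta\lesssim\omega_i+\omega_j+(\delta/t)^{1/2}$. The first assertion of Lemma 4.2 gives $\delta\,d(u,T_p)\lesssim gr$. By the second assertion, the cost of the pair atom is

$$\lesssim\omega_i+\omega_j+g(r\delta)^{1/2}\lesssim\omega_i+\omega_j+(r/t)^{1/2}. \tag{17}$$

*Step 4. The total cost.* By (14),

$$\xi=\sum_{\Delta_i=0}\xi_i+\int_0^\delta\ \sum_{i\text{ crosses }t}\lambda_i\xi_i\ 2t\,\mathrm dt. \tag{18}$$

By (16), the links with $\Delta_i=0$ have total cost $\lesssim W$.

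For a level $t$ different from all $\ell_i$, upward and downward crossings alternate. Pair each upward crossing $i$ with the next downward crossing $j$. Every link $l$ with $i\le l\le j$ has $s_l\ge t$. Hence (16) gives $|u_l|\lesssim W_l(t\delta)^{-1/2}$, and

$$(r/t)^{1/2}\le r/t\le1+\frac1t\sum_{l=i}^j|u_l|\lesssim\omega_i+t^{-3/2}\delta^{-1/2}\sum_{l=i}^jW_l.$$

For fixed $t$, the index intervals $[i,j]$ are disjoint. By (14) and (17), the total cost of the pairs is therefore

$$\lesssim W+W\delta^{-1/2}\int_0^\delta t^{-1/2}\,\mathrm dt\lesssim W.$$

At most two crossings of a level remain unpaired, and this happens only if $t<\max\{\ell_0,\ell_J\}\lesssim\sqrt W$. By (16), an unpaired crossing contributes $\lambda_i\,\text{cost}_i\lesssim\omega_i+(\delta/t)^{1/2}$. The total contribution of these crossings is $\lesssim W+W^{3/4}\delta^{1/2}$.

The moment of a pair $(i,j)$ does not depend on $t$. For each pair, choose a level at which its cost is at most its mean value. Then (18) becomes a finite nonnegative combination of moments of atoms, with total cost $W'$ satisfying

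$$\delta|p_0-p_J|\le W'\lesssim W+W^{3/4}\delta^{1/2}. \tag{19}$$

*Step 5. Conclusion.* Estimate (19) also holds for the first $i$ pieces, with the same $\delta$. The heights $\ell_i$ and the diameters of the pieces and of the remainder are $\lesssim\sqrt W$. Hence

$$\delta^2\lesssim\delta\max_i|p_i-p_0|+\delta\sqrt W\lesssim W+W^{3/4}\delta^{1/2}+\delta\sqrt W.$$

It follows that $\delta^2\lesssim W$. So $\mathrm{diam}^2\lesssim W$ and $W'\lesssim W$.

We have attached finitely many data to the chain:

- the number $\delta$ and the points $z_0,z_J$;
- the vector $(\xi,W')$, which lies in the cone of Step 3;
- the total of the remainder, which lies in a fixed balanced set.

Consider the definable set of all such data, together with a tuple $(\theta,x_0,x_N,a,W)$, that satisfy (15), the additivity relations for totals, and the bounds just proved. On this set $\beta(\xi)\prec W$. By (3), (5) and (15),

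$$Q(p_0,p_J)+\tfrac12\mathrm d(\ell_0^2-\ell_J^2)-\Big\langle\sum a_i-c_0+c_J,\ \mathrm d\theta\Big\rangle\prec W.$$

By (6) and (12), this gives $Q(z_0,z_J)-\langle\sum a_i,\mathrm d\theta\rangle\prec W$. Adding the remainder with the help of (6), we obtain (9) for the tuple $(\theta,x_0,x_N,a,W)$. Thus the totals lie in a balanced set, and $Y'$ is admissible. □

## 5. Convergence analysis

A *step system* is a definable set of tuples $(x,y,\rho,w)$, with $x,y$ in a bounded set and $\rho>0$, such that

$$|x-y|\lesssim\rho,\qquad \rho^2\lesssim w\lesssim\rho^2,\qquad Q(x,y)-w\,\mathrm d\log\rho\prec\rho^2. \tag{20}$$

Fix $A\ge1$. A *run* is a finite sequence of steps $(x^k,x^{k+1},\rho_k,w_k)$ with $\rho_{k+1}\le A\rho_k$. We first show that Newton's method produces runs.

**Lemma 5.1.** *Under the assumptions of Theorem 3.2, there is a closed ball $U$ about $\hat x$ on which the step (2) exists. The steps from points $x\in U\setminus F^{-1}(0)$, with $y=x+t\bar x$, $\rho=|v|$ and $w=t(2-t)|\bar x|^2$, form a step system. Consecutive steps from such points form a run, for a fixed $A$.*

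*Proof.* Take $U$ so small that the Lipschitz and regularity estimates hold near all pairs $(x,v)$ with $x\in U$ and $v\in\pi(0,F(x))$. Put $T=T((x,v),\mathrm{gph}F)$. We need three properties of this closed cone.

First, let $(u,\bar v)\in T$. There are $t_i\downarrow0$ and $(u_i,\bar v_i)\to(u,\bar v)$ with $v+t_i\bar v_i\in F(x+t_iu_i)$. Then

$$|v|-Lt_i|u_i|\le d(0,F(x+t_iu_i))\le(1-t_i)|v|+t_i|v+\bar v_i|.$$

Hence

$$|v|\le|v+\bar v|+L|u|. \tag{21}$$

Second, let $\bar v'\in R^m$. Apply metric regularity at $(x+t_iu_i,v+t_i\bar v')$ and pass to the limit. We find $u'$ such that

$$(u',\bar v')\in T,\qquad |u'-u|\le\mu|\bar v'-\bar v|. \tag{22}$$

In particular $\bar x$ exists, and $\rho/L\le|\bar x|\le\mu\rho$. The residual after the step is at most $(1+2L\mu)\rho$, provided that the new point lies in $U$.

Third, fix a definable Whitney stratification of $\mathrm{gph}F$. Polar vectors of the contingent cones are normal to the strata. By Whitney's condition (a), so are their limits (cf. [3]). Hence a vector $(\dot x,\dot v)$ tangent to the stratum through $(x,v)$ belongs to the Clarke tangent cone [18, Theorem 6.28]. Therefore

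$$T+s(\dot x,\dot v)\subset T\quad\text{for all }s\in R. \tag{23}$$

This applies to the velocity of any curve in $\mathrm{gph}F$, at all but finitely many points.

Along a curve of steps put $\lambda=\dot\rho/\rho$. By (23), $(\bar x+s\dot x,-v+s\dot v)\in T$. Use (22) to change the second component to $-(1-s\lambda)v$. Since $\bar x$ has least norm, for small $|s|$ we obtain

$$(1-s\lambda)|\bar x|\le|\bar x+s\dot x|+\mu|s|\,|\dot v-\lambda v|.$$

Letting $s\to0$ from both sides gives

$$\big|\langle\bar x,\dot x\rangle+\lambda|\bar x|^2\big|\le\mu|\bar x|\,|\dot v-\lambda v|.$$

Now $\dot v-\lambda v$ is $\rho$ times the derivative of the bounded map $v/\rho$. Hence

$$\langle\bar x,\mathrm dx\rangle+|\bar x|^2\,\mathrm d\log\rho\prec\rho^2.$$

Finally, $Q(x,y)=-2t\langle\bar x,\mathrm dx\rangle-\frac12\mathrm d|t\bar x|^2$. So (20) follows from (3). □

Fix a step system. For $b\in R$, $H\ge1$ and a step with $|\log\rho-b|\le H$, put

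$$\theta=(b,\log H),\qquad a=(a',a'')=\big(w,\ w(\log\rho-b)\big),\qquad W=wH.$$

The function $z=(\log\rho-b)/H$ is bounded, and

$$w\,\mathrm d\log\rho=\langle a,\mathrm d\theta\rangle+W\,\mathrm dz.$$

Thus these tuples form a balanced set. Let $E^*$ be a balanced set containing the totals of its chains, as given by Theorem 4.1. We may assume that $x$ and $y$ are bounded on $E^*$. The set $E^*$ serves for all values of $H$ at once, which is essential in the next lemma.

**Lemma 5.2.** *There is $M\ge1$ such that $\rho_j\le M\rho_i$ for all $i\le j$ in every run.*

*Proof.* Put $h_k=\log\rho_k$. Call an index interval $[i,j]$ a *rise* of height $H=h_j-h_i$ if $h_i\le h_k\le h_j$ throughout it. If the lemma fails, there are rises of arbitrarily large height.

Let $[i,j]$ be a rise with $H\ge8(1+\log A)$. Take the mean of $h_k$ over it, with the weights $w_k$. We define a smaller rise inside it.

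- If the mean is at least $h_i+H/2$, call the rise *high*. Pass to $[i,j']$, where $j'$ is the first index with $h_{j'}\ge h_i+H/8$.
- Otherwise call it *low*. Pass to $[i',j]$, where $i'$ is the last index with $h_{i'}\le h_j-H/8$.

Since $h_{k+1}\le h_k+\log A$, the new interval is a rise of height between $H/8$ and $H/4$. Repeating this, we obtain arbitrarily long nested sequences of rises. Choose an index $k_0$ in the innermost one, and put $b=h_{k_0}$.

Let $[i,j]$ be a high rise of the sequence, other than the innermost one. For $i\le k\le k_0$ we have $h_k\le h_i+H/4$. So the mean over $[k_0,j]$ is at least $h_i+H/2\ge b+H/4$. The steps $k_0,\dots,j$ therefore give an element of $E^*$ with

$$\theta=(b,\log H),\qquad x=x^{k_0},\qquad a''\ge W/4.$$

In the same way, for a low rise the steps $i,\dots,k_0$ give an element with $y=x^{k_0+1}$ and $a''\le-W/4$. At least half of the rises are of one type. Suppose that they are high.

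For fixed $x$ and $b$, consider the set of pairs $(H,W)$, $W>0$, that come from elements of $E^*$ with $a''\ge W/4$. These planar sets form a definable family. They split into a bounded number of cells whose boundary functions are monotone.

Our rises give arbitrarily many points of one such set. Along these points $W$ increases, and $H$ increases by a factor of at least four each time. Hence one cell contains points $(H_1,W_1)$ and $(H_2,W_2)$ with $W_1<W_2$ and $H_2/H_1$ arbitrarily large.

This cell contains the graph of a nondecreasing function $W(H)$ on $[H_1,H_2]$. This is clear if the cell is a graph. If it is a band between monotone functions $f<g$, possibly infinite, take

$$W(H)=\tfrac12\big(\max\{f,W_1\}+\min\{g,W_2\}\big).$$

Lift these graphs, by definable choice, to a definable family of curves in $E^*$. Along each curve $x$ and $b$ are constant, so $Q(x,y)=-\frac12\mathrm d|x-y|^2$. By (3) and (9), the integrals

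$$\int\Big(\frac{|x-y|^2}{2W}\,\mathrm d\log W+\frac{a''}{W}\,\mathrm d\log H\Big)$$

are uniformly bounded. But each is at least $\frac14\log(H_2/H_1)$, a contradiction.

For low rises, $y$ is constant and $Q(x,y)=\frac12\mathrm d|x-y|^2$. The same argument applies with $-a''$ in place of $a''$. □

**Lemma 5.3.** *There exist a nondecreasing function $\psi$ with $\psi(0+)=0$ and numbers $\epsilon_k\to0$ such that every run with sufficiently small $\rho_0$ has diameter at most $\psi(\rho_0)$ and satisfies $\rho_k\le\epsilon_k/(\sqrt k\log k)$ for $k\ge2$.*

*Proof.* Fix $H=1+\log M$. Consider the elements of $E^*$ with $\theta=(\log\sigma,\log H)$ and $a'=W/H$. Let $R(\sigma)$ be the minimum of $1$ and the supremum of $\sqrt W$ over these elements, with $R(\sigma)=0$ if there are none. We claim that $R(\sigma)/\sigma$ is integrable near zero. The argument is modelled on [11].

We may assume that $R>0$ near zero. Choose a curve of such elements, parametrized by $\sigma$, with $\sqrt W\ge R(\sigma)/2$. By (9), the definable function

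$$\Big|\frac{\langle x-y,\dot x+\dot y\rangle}{W}-\frac1{H\sigma}\Big|$$

is integrable. It is therefore $o(1/\sigma)$. Since $|x-y|\lesssim\sqrt W$, we obtain $\sqrt W/\sigma\lesssim|\dot x+\dot y|$ for small $\sigma$. The right-hand side is integrable because $x$ and $y$ are bounded and definable. This proves the claim.

It follows that $R$ is nondecreasing near zero and that

$$R(\sigma)\log(1/\sigma)\le2\int_\sigma^{\sqrt\sigma}R(s)\,\frac{\mathrm ds}s\to0. \tag{24}$$

Given a run, put $\sigma_j=2^{-j}\rho_0$. Let $k_j$ be the first index with $\rho_k\le\sigma_j$, or $\infty$ if there is none. By Lemma 5.2, the steps with $k_j\le k<k_{j+1}$ satisfy

$$\sigma_j/2<\rho_k\le M\sigma_j.$$

They form a chain with $\theta=(\log\sigma_j,\log H)$. By Theorem 4.1 its diameter is $\lesssim R(\sigma_j)$. Since $w_k\gtrsim\sigma_j^2$, it has $\lesssim R(\sigma_j)^2/\sigma_j^2$ steps.

The diameter of the run is therefore at most

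$$\psi(\rho_0):=C\int_0^{2\rho_0}R(s)\,\frac{\mathrm ds}s .$$

If $\rho_k>M\sigma$, then all earlier residuals exceed $\sigma$. By (24),

$$k\lesssim\sum_{\sigma_j>\sigma}\frac{R(\sigma_j)^2}{\sigma_j^2}=o\Big(\frac1{\sigma^2\log^2(1/\sigma)}\Big)\qquad(\sigma\to0),$$

uniformly over runs. For $\sigma=\epsilon/(\sqrt k\log k)$, with $\epsilon>0$ fixed, this is impossible once $k$ is large. □

*Proof of Theorem 3.2.* We have $\rho_0\le L\eta$. Choose $\eta$ so small that $\eta+\psi(L\eta)$ is less than the radius of $U$ and that Lemma 5.3 applies to all runs with initial residual at most $ML\eta$.

By Lemmas 5.1 and 5.3 and induction, all iterates exist and stay in $U$. Lemmas 5.2 and 5.3 give the first and third estimates in (7). Applied to the tails of the sequence, Lemma 5.3 gives $|x^j-x^k|\le\psi(\rho_k)$ for $j\ge k$. Thus the sequence converges and the second estimate holds. Since the graph is closed and $v^k\to0$, the limit solves (1). □

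This also completes the proof of Theorem 3.1. We now show that the rate in (7) is essentially optimal.

**Example 2**

In (8) take $a(s)=\exp(-|s|^{-p})$, where $p\ge1$ is an integer. The function $f_a$ is definable in the o-minimal structure generated by $\exp$.

Let $s=x_2>0$ be small, and let $u=|x_1|$ lie in $[\frac34a(s),2a(s)]$. The full Newton step changes the sign of $x_1$ and gives

$$u^+=\frac{a-u\,a'^2}{1+a'^2},\qquad s^+=s-\frac{(u+a)\,a'}{1+a'^2}.$$

Since $a$ is convex near zero,

$$0<a(s)-a(s^+)\lesssim a\,a'^2=p^2a^3\log^{2+2/p}(1/a).$$

Hence $u^+/a(s^+)\to1$ as $s\to0$, and the region described above is invariant. The quantity $a^{-2}\log^{-2-2/p}(1/a)$ increases by $O(1)$ at each step. As $\rho_k\ge a(x_2^k)$, we obtain

$$\rho_k\gtrsim\frac1{\sqrt k\,(\log k)^{1+1/p}} .$$

Thus neither exponent in (7) can be increased. This behaviour occurs for an open set of starting points whose closure contains the origin. The steps are comparable to $\rho_k$, so these sequences have infinite length.

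## 6. Inclusions without Lipschitz continuity or regularity

Generalized equations with a normal cone term are usually not Lipschitzian, and $F(x^k)$ may be empty. As in the approximation step of [9], we then pass first to a nearby point of the graph:

$$(y^k,v^k)\in\pi\big((x^k,0),\mathrm{gph}F\big),\qquad x^{k+1}\in\pi\big(x^k,\ y^k+DF(y^k,v^k)^{-1}(-v^k)\big). \tag{25}$$

**Theorem 6.1.** *Let $F$ have closed graph, be definable in an o-minimal structure, and be metrically regular around $(\hat x,0)\in\mathrm{gph}F$. Then the conclusions of Theorem 3.2 hold for method (25), with $\rho_k=d((x^k,0),\mathrm{gph}F)$.*

*Proof.* The map $\tilde F(x)=\mathrm{gph}F-(x,0)$ is definable and Lipschitzian. It has closed graph and the same zeros as $F$. For $(x,u,v)$ near $(\hat x,0,0)$, regularity of $F$ at a nearest point of the graph gives

$$d(x,\tilde F^{-1}(u,v))=d(x+u,F^{-1}(v))\le(1+\mu)\,d((x+u,v),\mathrm{gph}F).$$

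The last distance equals $d((u,v),\tilde F(x))$. Hence $(\tilde F,\hat x)$ is a regular pair. Method (2) for $\tilde F$, with $t^k=1$, is exactly (25). □

Without regularity, the Newton subproblem may have no solution. Fix $\kappa>0$ and use the Levenberg–Marquardt regularization: take $v^k\in\pi(0,F(x^k))$ and put $x^{k+1}=x^k+\bar x^k$, where

$$(\bar x^k,\bar v^k)\ \text{ minimizes }\ |\bar x|^2+\kappa|v^k+\bar v|^2\ \text{ over }\ \mathrm{gph}\,DF(x^k,v^k). \tag{26}$$

**Theorem 6.2.** *Let $F$ have closed graph, be definable in an o-minimal structure, and be Lipschitzian near a point $\hat x\in F^{-1}(0)$. Then the conclusions of Theorem 3.2 hold for method (26).*

*Proof.* Properties (21) and (23) do not use regularity. The minimum in (26) is attained. Denote its value by $e$, and put $\rho=|v|$. Comparison with the zero vector and (21) give $\rho^2\lesssim e\le\kappa\rho^2$.

Vary the minimizer along its ray and in the directions (23). We obtain

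$$\kappa\langle v+\bar v,v\rangle=e,\qquad \langle\bar x,\mathrm dx\rangle+\kappa\langle v+\bar v,\mathrm dv\rangle=0.$$

By (3), $\langle\bar x,\mathrm dx\rangle+e\,\mathrm d\log\rho\prec\rho^2$. Hence (20) holds with $w=2e-|\bar x|^2\in[e,2e]$. Near $\hat x$ the residual grows by at most the factor $1+L\sqrt\kappa$ in one step. The proof of Theorem 3.2 now applies without change. □

Applied to the map $\tilde F$, Theorem 6.2 gives a locally convergent method near every solution of every inclusion whose graph is closed and definable in an o-minimal structure.
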